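# An Information Sum Rule for Sliding-Window Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Many prediction intervals for time-series, including `EnbPI` (Xu and Xie, 2021), take their width from a quantile of the last $T$ residuals. Existing guarantees for this rule need a consistent predictor, stationarity, or small drift. We prove a guarantee that needs none of these. The long-run coverage errors of all window lengths draw on one budget, the information $\mathcal I$ that time and history carry about a residual. Averaged over coverage levels and summed over octaves of $T$, the errors total at most $C(1+\mathcal I)$, whatever the horizon $n$. The errors at the worst level obey the same bound after being raised to the power $4/3$. Both exponents are optimal. In a regression model whose noise has a bounded conditional density, a window of random length is therefore asymptotically valid for every predictor with mean absolute error $n^{o(1)}$. This condition on the predictor cannot be relaxed.

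## 1. Introduction

Forecasts of renewable power, demand and financial losses are usually reported with an interval. A common way to size the interval is to take a quantile of the latest forecast errors. `EnbPI` (Xu and Xie, 2021) follows this recipe: it trains an ensemble once and then slides a window over the residuals. Its coverage theorem assumes that the estimation error tends to zero.

That assumption fails under misspecification and change points, which are the reasons for sliding the window. Xu and Xie nevertheless observed nearly exact average coverage in such settings (their Remark 3 and Section 5.2). Bounds based on drift do not explain this. They charge for every difference between the law of the new residual and the laws in the window, and these differences need not be small. We ask what a sliding window guarantees when the predictor is wrong and the dynamics are unrestricted.

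**Contribution.** A time-series can defeat some window lengths, but it must spend information on each octave of lengths that it defeats.

- We prove a sum rule for the realized coverage errors of all window lengths (Theorem 1). It assumes no consistency, stability, stationarity or mixing. Its level-averaged form also controls coverage stratified by interval width.
- In the model of Xu and Xie, for long-run coverage and most window lengths, vanishing estimation error can be replaced by a mean absolute error that *grows* as $n^{o(1)}$ (Corollary 1).
- For stationary residuals, the sum rule applies to coverage at a fixed time, with no mixing condition (Corollary 2).
- Both exponents in the sum rule and the condition $n^{o(1)}$ are optimal (Theorem 2).

**Literature Review.** Chernozhukov et al. (2018) and Xu and Xie (2021, 2023) obtain approximate validity from accurate estimation and weakly dependent errors. Oliveira et al. (2024), Barber and Pananjady (2025) and Zhai et al. (2026) allow inaccurate predictors on stationary series under dependence conditions. Jiang et al. (2026) avoid data splitting under a stability condition. For non-stationary data, Barber et al. (2023) bound the coverage loss by a weighted sum of total variation distances. Han et al. (2024) and Halkiewicz (2026) choose the window by balancing drift against sampling error. Table 1 compares these guarantees with ours.

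*Table 1. Guarantees for quantiles of recent residuals.*

| Work | Main requirement | Coverage controlled |
|---|---|---|
| Xu and Xie (2021) | Consistent predictor, mixing errors | At a fixed time |
| Barber et al. (2023) | Nearly exchangeable window | At a fixed time |
| Barber and Pananjady (2025) | Stationarity, $\beta$-mixing | At a fixed time |
| This paper | $\mathcal I=o(\log n)$ | Over time, for most octaves of $T$ |

Feedback methods attain long-run coverage on adversarial data at polynomial rates (Gibbs and Candès, 2021; Bastani et al., 2022; Angelopoulos et al., 2023). They use different algorithms, and their guarantees do not apply to the plain window.

The closest ideas come from prediction of individual sequences. Drucker (2013) and Qiao and Valiant (2019) use a telescoping potential to show that adjacent blocks have similar means at a random scale. Peng (2025) and Fishelson et al. (2025) build calibrated forecasters by randomizing over scales. The first step of our proof is this potential argument, which alone gives discrepancies of order $(\log n)^{-1/2}$. The new ingredient is that first-order discrepancies cancel along a moving quantile. The doubling argument we use resembles the construction of Young's integral (Young, 1936), and our truncation follows Calderón and Zygmund (1952). Our assumption is an averaged form of the smoothness condition of Haghtalab et al. (2021).

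## 2. Problem Setup

During a test period $t=1,\dots,n$, we observe
$$Y_t=f_t(X_t)+\epsilon_t \tag{1}$$
and issue predictions $\hat Y_t$ by any method. The features may contain past responses, and the predictor may be frozen or refitted. With $b_t=f_t(X_t)-\hat Y_t$, the residual is $R_t=|b_t+\epsilon_t|$. Theorem 1 does not use this structure and applies to any real-valued scores.

Let $T\le n/2$. For $t>T$, let $\hat F_t$ be the empirical distribution function of $R_{t-T},\dots,R_{t-1}$. The prediction interval is
$$C^\alpha_{T,t}=[\hat Y_t\pm w_t(\alpha)],\qquad w_t(\alpha)=\inf\{x:\hat F_t(x)\ge1-\alpha\}. \tag{2}$$

Write $\operatorname{avg}_t$ for the average over $T<t\le n$. We measure coverage error in two ways:
$$G_T=\mathbb E\sup_{0<\alpha<1}\Big|\operatorname{avg}_t\mathbf 1\{Y_t\notin C^\alpha_{T,t}\}-\alpha\Big|,$$
$$W_T=\sup_S\ \mathbb E\int_0^1\Big|\operatorname{avg}_t\mathbf 1\{w_t(\alpha)\in S\}\big(\mathbf 1\{Y_t\notin C^\alpha_{T,t}\}-\alpha\big)\Big|\,d\alpha ,$$
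where $S$ ranges over intervals of $\mathbb R$. Thus $G_T$ is the realized error at the worst level. The quantity $W_T$ averages over levels, and it also penalizes under-coverage of narrow intervals that is offset by over-coverage of wide ones.

The $j$-th *octave* is $\mathcal O_j=\{T:2^j\le T<2^{j+1},\ T\le n/2\}$. A maximum over an empty octave is zero. The letters $C$ and $c$ denote positive absolute constants unless stated otherwise.

## 3. Sliding-Window Algorithm

Our main theorem concerns (2) for all $T$ together. Drawing $T$ at random turns it into a guarantee for one procedure.

**Algorithm 1** (Sliding window of random length)

*Require:* a horizon $n\ge4$, a level $\alpha$, and any forecaster.

1. Draw $j$ uniformly from $\{0,\dots,\lfloor\frac12\log_2n\rfloor\}$, independently of the residual sequence. Set $T=2^j$.
2. For $t=T+1,\dots,n$, return $C^\alpha_{T,t}$, observe $Y_t$, and slide the window.

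### 3.1. Relation to EnbPI

After $T$ test steps with immediate feedback, the window of `EnbPI` contains only test residuals, so its intervals have the form (2). The first $T$ steps, which use out-of-bag residuals, change the miscoverage frequency by at most $T/n$.

`EnbPI` sets the window length equal to the training size. Here the two are separate, and the predictions stay fixed as $T$ varies. Delayed feedback is treated in Corollary 3.

## 4. Theoretical Analysis

Let $P_t$ be the conditional law of $R_t$ given $R_1,\dots,R_{t-1}$. Let $\mu=n^{-1}\sum_t\mathbb EP_t$, and define
$$\mathcal I=\frac1n\sum_{t=1}^n\mathbb E\,\mathrm{KL}(P_t\|\mu). \tag{3}$$
For a uniformly random time $\tau$, this is the mutual information between $R_\tau$ and $(\tau,R_1,\dots,R_{\tau-1})$. Replacing $\mu$ by any other fixed law can only increase (3).

We write $A^\ell_t=\ell^{-1}\sum_{i=1}^\ell P_{t-i}$, and $q_t(u)$ for the $u$-quantile of $A^T_t$.

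### 4.1. Main Result

**Assumption 1** (Finite information). *The law $\mu$ has no atoms, and $\mathcal I<\infty$.*

Lemma 1 replaces the empirical window by $A_t^T$. Lemma 2 is deterministic and contains the main idea. All proofs are in Section 7.

**Lemma 1.** *Let $\Delta_t=\sup_x|\hat F_t(x)-A^T_t(-\infty,x]|$ and $\xi_T=\min\{1,3((1+\mathcal I)/T)^{1/4}\}$. Under Assumption 1,*
$$\operatorname{avg}_t\mathbb P(\Delta_t>\xi_T)\le\xi_T .$$

**Lemma 2.** *Let $(P_t)_{t\in\mathbb Z}$ be any $n$-periodic sequence of laws, and let $\langle\cdot\rangle$ denote the average over a period. Suppose $H=\langle\mathrm{KL}(P_t\|\mu)\rangle<\infty$ for some atomless law $\mu$. There are $\eta_j\ge0$ with $\sum_{j\ge0}\eta_j\le CH$ such that, whenever $2^j\le T<2^{j+1}$, the errors $d_t(u)=P_t(-\infty,q_t(u)]-u$ satisfy*
$$\sup_S\int_0^1\big|\langle\mathbf 1\{q_t(u)\in S\}\,d_t(u)\rangle\big|\,du\le C\eta_j,\qquad \sup_{0<u<1}|\langle d_t(u)\rangle|\le C\eta_j^{3/4}. \tag{4}$$

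**Theorem 1** (Sum rule). *Under Assumption 1, there are $\gamma_j\ge0$ with $\sum_j\gamma_j\le C\mathcal I$ such that, for all $T\in\mathcal O_j$,*
$$W_T\le C\Big(\gamma_j+\xi_T+\frac Tn\Big),\qquad G_T\le C\Big(\gamma_j^{3/4}+\xi_T+\frac Tn\Big). \tag{5}$$
*Consequently,*
$$\sum_{j\ge0}\max_{T\in\mathcal O_j}W_T+\sum_{j\ge0}\max_{T\in\mathcal O_j}G_T^{4/3}\le C(1+\mathcal I). \tag{6}$$

Three consequences follow.

(1) At most $C(1+\mathcal I)\varepsilon^{-4/3}$ octaves contain a window with $G_T>\varepsilon$. For bounded $\mathcal I$, this number stays bounded as the horizon grows.

(2) By Jensen's inequality, the errors of Algorithm 1, averaged over its draw, satisfy
$$\mathbb EW_T\le C\,\frac{1+\mathcal I}{\log n},\qquad \mathbb EG_T\le C\Big(\frac{1+\mathcal I}{\log n}\Big)^{3/4}. \tag{7}$$

(3) Consider an infinite series along which $\mathcal I$ stays bounded. Suppose that, for each $T$, the expected miscoverage frequency has a limit as $n\to\infty$. By (6) and Fatou's lemma, these limits converge to $\alpha$ as $T\to\infty$.

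**Remark 1** (Accurate predictors). When $\mathcal I$ is small, (5) needs no exceptional octaves. Suppose $\epsilon_t\sim N(0,\sigma^2)$ is independent of $(b_t,R_1,\dots,R_{t-1})$, and let $\delta^2=n^{-1}\sum_t\mathbb Eb_t^2$. Comparing $P_t$ with the law of $|\epsilon_t|$ gives $\mathcal I\le\delta^2/(2\sigma^2)$. Estimation error then contributes $O((\delta/\sigma)^2)$ to $W_T$ and $O((\delta/\sigma)^{3/2})$ to $G_T$. The corresponding term in the fixed-time bound of Xu and Xie (2021) has exponent $2/3$.

### 4.2. Discussions on Assumptions

In model (1), $\mathcal I$ is at most logarithmic in the mean absolute error $\bar R=n^{-1}\sum_t\mathbb ER_t$.

**Corollary 1** (Any predictor). *Suppose $\bar R<\infty$ and one of the following holds.*

*(i) Given $(b_t,R_1,\dots,R_{t-1})$, the error $\epsilon_t$ has a density bounded by $L$. In this case set $M=1$.*

*(ii) The errors are stationary, have an $L$-Lipschitz distribution function, and have strong mixing coefficients with sum at most $M-1$. The sequence $(b_t)$ is independent of $(\epsilon_t)$.*

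*Then (6) and (7) hold with $1+\mathcal I$ replaced by $\log(2+L\bar R)+\log M$. In particular, for fixed $L$ and $M$, both errors of Algorithm 1 tend to zero whenever $\bar R=n^{o(1)}$.*

Case (i) allows autoregressive features, changing volatility and any number of change points. The sequence $b_t$ may even be chosen by an adversary who watches past residuals. Case (ii) uses the error assumption of Xu and Xie, and covers exogenous features with an independently trained predictor.

**Corollary 2** (Stationary residuals). *Let $(R_t)_{t\in\mathbb Z}$ be stationary with a continuous marginal law. Let $\mathcal I_\infty$ be the mutual information between $R_0$ and its past. Then*
$$\sum_{j\ge0}\ \max_{2^j\le T<2^{j+1}}\ \sup_\alpha\big|\mathbb P(Y_{T+1}\notin C^\alpha_{T,T+1})-\alpha\big|^{4/3}\le C(1+\mathcal I_\infty).$$

If the signed residuals form a stationary Gaussian process, $\mathcal I_\infty$ is at most half the logarithm of the ratio of its variance to its one-step prediction variance. Long memory is allowed.

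**Corollary 3** (Weights and batches). *Give the window weights $v_1\ge\dots\ge v_T$, from newest to oldest, with sum one and $v_1\le\Gamma v_T$. Allow the window to be up to $s-1$ steps out of date. Then Theorem 1 holds with $s/T$ added to $\xi_T$, with $\log s$ added to $1+\mathcal I$ in (6), and with $C$ depending on $\Gamma$.*

## 5. Sharpness Results

**Theorem 2.**

*(a) There is an absolute constant $K_0$ with the following property. Let $K$ be a power of two with $K_0\le K\le n^{1/8}$, and let the errors be i.i.d. uniform on $[0,1]$. There is a deterministic sequence $b_t\in\{0,\dots,K-1\}$ for which $\mathcal I\le\log K$, $\bar R\le K$, and*
$$\min\{W_T,G_T\}\ge c\,\frac{\log K}{\log n}\qquad\text{for every }T\le\sqrt n .$$

*(b) Fix $\alpha\in(0,1)$. For every sufficiently small $\varepsilon>0$, there are a horizon $n$ and independent residuals with $\mathcal I\le C_\alpha$ such that $\lfloor\varepsilon^{-2}\rfloor$ octaves each contain a window with expected miscoverage frequency at least $\alpha+\varepsilon^{3/2}/4$. Here $C_\alpha$ depends only on $\alpha$.*

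Part (a) matches the first bound in (7), even for a window $T\le\sqrt n$ tuned with full knowledge of the data distribution. It shows that an error $\bar R$ of order $n^a$, for any $a>0$, can defeat all these windows at once. It also shows that the exponent $1$ on $W_T$ in (6) cannot be lowered.

In part (b), the sum of the $p$-th powers of the errors is at least of order $\varepsilon^{3p/2-2}$. This is unbounded for $p<4/3$, so the second exponent cannot be lowered either.

**Remark 2** (Exceptional windows are unavoidable). For any prescribed $T$, the proof of (a) gives a sawtooth with $\mathcal I\le\log128$ whose long-run miscoverage is at least $7/8$ at level $\alpha=1/4$.

## 6. Conclusion

Sliding-window intervals have a coverage guarantee without accurate estimation or stable dynamics. Their errors across window lengths are limited by the information that time and history carry about a residual.

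The guarantee concerns coverage over time unless the residuals are stationary. Its worst-case rate is logarithmic, so feedback methods remain preferable when a fast worst-case rate is required. We have not optimized the constants or the sampling term $\xi_T$. Two questions remain open. The worst-case value of $G_T$ for the best window $T\le\sqrt n$ lies between orders $\mathcal I/\log n$ and $(\mathcal I/\log n)^{3/4}$, and we do not determine it. We also do not address coverage conditional on the features.

# Appendix

## 7. Additional Derivations

### 7.1. Proof of Main Lemmas

**Proof of Lemma 1.** Let $0<\xi\le1$ and $N=\lceil e^{T\xi^2/4}\rceil$. Cut the line into $N$ intervals of $\mu$-mass $1/N$. By monotonicity, $\Delta_t$ is at most the largest error at a cut point plus the largest $A^T_t$-mass of a cell.

At a cut point, the error is an average of $T$ martingale differences, each with conditional range at most one. By the Azuma–Hoeffding inequality, the largest such error exceeds $\xi/2$ with probability at most
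$$2Ne^{-T\xi^2/2}\le4e^{-T\xi^2/4}\le16/(T\xi^2).$$

By data processing, every cell has mass at most $(\mathrm{KL}(A_t^T\|\mu)+\log2)/\log N$. Convexity and $n-T\ge n/2$ give $\operatorname{avg}_t\mathbb E\,\mathrm{KL}(A^T_t\|\mu)\le2\mathcal I$. Markov's inequality now yields
$$\operatorname{avg}_t\mathbb P(\Delta_t>\xi)\le\frac{24+16\mathcal I}{T\xi^3}.$$
If $\xi_T<1$, the right side is at most $\xi$ at $\xi=\xi_T$. If $\xi_T=1$, the claim is trivial. $\square$

**Proof of Lemma 2.** Densities are taken with respect to $\mu$. Let $\|\nu\|$ be the total mass of $|\nu|$. For a periodic sequence of signed measures, put $[\![\nu]\!]=\langle\|\nu_t\|^2\rangle^{1/2}$. Let $h^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. We use $h^2\le\mathrm{KL}$ for probability measures, the bound $h^2(\nu,\nu')\le\|\nu-\nu'\|$, and the Cauchy–Schwarz bound
$$|\nu-\nu'|(S)\le h(\nu,\nu')\sqrt{2(\nu+\nu')(S)}. \tag{8}$$
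Define
$$D^k_t=A^{2^k}_{t+2^k}-A^{2^k}_t,\qquad e_k=\big\langle h^2(A^{2^k}_t,A^{2^k}_{t+2^k})\big\rangle .$$
Thus $D^k_t$ compares the blocks of length $2^k$ on the two sides of $t$. By (8), $[\![D^k]\!]\le2\sqrt{e_k}$.

*Step 1: the budget.* If $\rho$ is the midpoint of two laws $\nu,\nu'$, then
$$h^2(\nu,\nu')\le2\mathrm{KL}(\nu\|\rho)+2\mathrm{KL}(\nu'\|\rho)=2\mathrm{KL}(\nu\|\mu)+2\mathrm{KL}(\nu'\|\mu)-4\mathrm{KL}(\rho\|\mu).$$
With $H_k=\langle\mathrm{KL}(A_t^{2^k}\|\mu)\rangle$, this gives $e_k\le4(H_k-H_{k+1})$. Hence $\sum_ke_k\le4H$.

*Step 2: removing concentrated mass.* For each $j$, we construct periodic measures $0\le\tilde P_t\le P_t$ whose block averages satisfy
$$\tilde A^{2^k}_t+\tilde A^{2^k}_{t+2^k}\le64\cdot2^{(j-k)/2}A^{2^j}_t\qquad(k\le j). \tag{9}$$
The removed masses $x_j=\langle\|P_t-\tilde P_t\|\rangle$ will satisfy $\sum_jx_j\le CH$.

Let $a^\ell_t$ be the density of $A^\ell_t$. Call $(\tau,x)$ *$j$-bad* if there are $k\le j$ and $t$ such that
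$$\tau\in[t-2^k,t+2^k),\qquad a^{2^k}_t(x)+a^{2^k}_{t+2^k}(x)>64\cdot2^{(j-k)/2}a^{2^j}_t(x).$$
Let $\tilde P_\tau$ be the restriction of $P_\tau$ to those $x$ for which $(\tau,x)$ is not $j$-bad. Wherever the original densities violate (9), the density of its left side is now zero. So (9) holds.

To bound $x_j$, draw $\tau$ uniformly from a period and draw $Z\sim P_\tau$. Then $x_j$ is the probability that $(\tau,Z)$ is $j$-bad. Start from $B_0=\{\tau\}$, and obtain $B_{i+1}$ by doubling $B_i$ to the left or right according to an independent fair coin. Write $a_B$ for the mean density over a block $B$. Given $(\tau,Z)$, the offset of $\tau$ in $B_i$ is uniform. The position of $B_i$ modulo $n$ is also uniform. Given this position and the later coins, $Z$ has density $a_{B_i}$.

Split $B_{j+4}$ into consecutive sub-blocks of length $2^{j'}$, where $j'=\max(j-1,0)$. There are at most 32 of them. Define two events:

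- $U_j$: some sub-block $B'$ has $a_{B'}(Z)<\frac12a_{B_{j+4}}(Z)$;
- $V_j$: some $k<j$ has $a_{B_{k+4}}(Z)>2^{(j-k)/2}a_{B_{j+4}}(Z)$.

Suppose $(\tau,Z)$ is $j$-bad, and fix a witness $(k,t)$. The block $B_{i+4}$ contains all points within distance $2^{i+1}$ of $\tau$ with conditional probability $3/4$. So with conditional probability at least $1/2$, both
$$B_{k+4}\supset[t-2^k,t+2^k)\quad\text{and}\quad B_{j+4}\supset[t-2^j,t).$$
The first inclusion gives $a_{B_{k+4}}(Z)>4\cdot2^{(j-k)/2}a_t^{2^j}(Z)$. By the second, $[t-2^j,t)$ contains a whole sub-block, so outside $U_j$ we have $a_t^{2^j}(Z)\ge\frac14a_{B_{j+4}}(Z)$. These two inequalities force $k<j$ and imply $V_j$. Therefore
$$x_j\le2\mathbb P(U_j)+2\mathbb P(V_j).$$

For two densities and fixed $\lambda>1$, we have $a\le C_\lambda(\sqrt a-\sqrt{a'})^2$ on $\{a>\lambda a'\}$. By convexity and the triangle inequality, the squared Hellinger distance between $B_{j+4}$ and any sub-block is at most $C$ times the sum of those between adjacent sub-blocks. Hence $\mathbb P(U_j)\le Ce_{j'}$.

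The ratios $a_{B_i}(Z)/a_{B_{i+1}}(Z)$ are at most 2. Call $i$ *steep* if its ratio exceeds $2^{1/4}$. The same density inequality gives $\mathbb P(i\text{ is steep})\le Ce_i$. If $V_j$ holds with witness $k$, more than $(j-k)/4$ of the indices $k+4,\dots,j+3$ are steep.

Take any finite set of indices $j$ for which $V_j$ holds. Select the largest, with witness $k$, discard the indices in $(k,j]$, and repeat. The selected ranges $\{k+4,\dots,j+3\}$ are disjoint. Thus the number of such $j$ is at most four times the number of steep indices. It follows that $\sum_j\mathbb P(V_j)\le C\sum_ie_i$, and so $\sum_jx_j\le CH$.

We can now define
$$\eta_j=x_j+\sum_{k\ge0}2^{-|k-j|/6}e_k ,$$
which satisfies $\sum_j\eta_j\le CH$. From here on, fix $2^j\le T<2^{j+1}$, and write $\eta=\eta_j$ and $\theta_k=2^{|k-j|/12}$. Then $e_k\le\theta_k^2\eta$.

*Step 3: the window moves slowly.* The following linear identities hold for any sequence of measures:
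$$D^{k+1}_t=\tfrac12D^k_{t-2^k}+D^k_t+\tfrac12D^k_{t+2^k}, \tag{10}$$
$$P_t-A_t^{2^{j+1}}=D_t^{j+1}-\tfrac12\sum_{k\le j}D^k_{t+2^k}, \tag{11}$$
$$A^T_t-A^{2^{j+1}}_t=\sum_{k\le j}c_kD^k_{t-m_k2^k}, \tag{12}$$
$$T(A^T_{t+\ell}-A^T_t)=\ell(A^\ell_{t+\ell}-A^\ell_{t+\ell-T}). \tag{13}$$
Here $0\le c_k\le2^{k-1}/T$, and the integers $m_k$ satisfy $1\le m_k\le2^{j+1-k}$. Neither depends on $t$.

Identities (10), (11) and (13) follow by expanding the averages. Identity (12) is the Haar expansion of the weights $T^{-1}\mathbf 1_{[t-T,t)}$ on $[t-2^{j+1},t)$. At each scale, at most one dyadic block has non-constant weights. Its coefficient is half the difference between the total weights of its two halves.

We claim that, for all $k\ge0$ and integers $m$,
$$[\![A^{2^k}-A^T]\!]\le C\theta_k\sqrt\eta, \tag{14}$$
$$[\![A^T_{\cdot+m2^k}-A^T]\!]\le C|m|\min(1,2^{k-j})\,\theta_k\sqrt\eta. \tag{15}$$
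For (14), use (12) and telescope $A^{2^i}_t-A^{2^{i+1}}_t=\frac12D^i_{t-2^i}$ between scales $k$ and $j+1$. Both sums are geometric.

By the triangle inequality, it suffices to prove (15) for $m=1$. For $k\ge j$, apply (14) twice and use the bound on $[\![D^k]\!]$. The case $k=j$ and (13) then give $[\![A^{2^j}_{\cdot+T}-A^{2^j}]\!]\le C\sqrt\eta$. By (14), this implies $[\![A^{2^k}_{\cdot+T}-A^{2^k}]\!]\le C\theta_k\sqrt\eta$. Using (13) with $\ell=2^k$ proves (15) for $k<j$.

*Step 4: first-order terms cancel.* Let $g_t^u:\mathbb R\to[0,1]$ be periodic in $t$ and indexed by $u\in(0,1)$. Write $\nu g=\int g\,d\nu$. Let $\|\cdot\|_*$ be either the $L^1$ norm or the supremum norm in $u$, and set
$$\delta_k=\sup_{m\ne0}\frac1{|m|}\Big\|\Big\langle\int|g^u_{t+m2^k}-g^u_t|\,d|D^k_t|\Big\rangle\Big\|_* .$$
We show that
$$\big\|\langle(P_t-A^T_t)g^u_t\rangle\big\|_*\le4\sum_{k\ge0}\min(1,2^{j-k})\,\delta_k . \tag{16}$$

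Put $J_k(u)=\langle D^k_tg^u_t\rangle$. Shifting the time index gives
$$\|\langle D^k_{t-m2^k}g_t^u\rangle-J_k\|_*\le|m|\delta_k .$$
By (10), $\|J_{k+1}-2J_k\|_*\le\delta_k$. Since $|J_k|\le1$ for every $k$, iteration yields
$$\|J_k\|_*\le\sum_{i\ge k}2^{k-i-1}\delta_i .$$
Subtract (12) from (11), and note that $c_k\le\frac12$ and $c_km_k\le1$. The left side of (16) is then at most $\sum_{k\le j+1}\|J_k\|_*+2\sum_{k\le j}\delta_k$. Substituting the bound on $J_k$ proves (16). The argument applies equally to sub-probability measures, and in particular to $\tilde P$.

*Step 5: the average over levels.* Let $q,q'$ be the quantile functions of distribution functions $F,F'$. For any interval $S'$, the set $\{u:q(u)\in S'\}$ is an interval whose endpoints are values or one-sided limits of $F$. Therefore
$$\int_0^1|\mathbf 1\{q(u)\in S'\}-\mathbf 1\{q'(u)\in S'\}|\,du\le2\sup_x|F(x)-F'(x)|. \tag{17}$$

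Take $g_t^u(x)=\mathbf 1\{q_t(u)\in S\cap[x,\infty)\}$. Since $A^T_t$ is atomless,
$$(P_t-A_t^T)g_t^u=\mathbf 1\{q_t(u)\in S\}\,d_t(u).$$
For the $L^1$ norm, Fubini's theorem, (17), Cauchy–Schwarz and (15) give
$$\delta_k\le\sup_{m\neq0}|m|^{-1}[\![D^k]\!]\,[\![A^T_{\cdot+m2^k}-A^T]\!]\le C\min(1,2^{k-j})\,\theta_k^2\,\eta .$$
The right side of (16) is thus at most $C\eta\sum_k2^{-5|k-j|/6}$. This proves the first bound in (4).

*Step 6: the worst level.* Take $g_t^u(x)=\mathbf 1\{x\le q_t(u)\}$, where $q_t$ is still the quantile function of $A_t^T$. Replacing $P$ by $\tilde P$ changes $\langle(P_t-A^T_t)g_t^u\rangle$ by at most $x_j\le\eta^{3/4}$. We apply (16) to $\tilde P$ with the supremum norm.

Since $\langle h^2(A_t^\ell,\tilde A_t^\ell)\rangle\le x_j$ for every $\ell$,
$$\big\langle h^2(\tilde A^{2^k}_t,\tilde A^{2^k}_{t+2^k})\big\rangle\le3(e_k+2x_j)\le9\theta_k^2\eta . \tag{18}$$
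The function $|g^u_{t+m2^k}-g^u_t|$ is the indicator of the interval $S_t$ between $q_t(u)$ and $q_{t+m2^k}(u)$. Both endpoints are $u$-quantiles of their own windows, so
$$A^T_t(S_t)\le\|A^T_{t+m2^k}-A^T_t\|.$$

Let $\Lambda=\langle(\tilde A^{2^k}_t+\tilde A^{2^k}_{t+2^k})(S_t)\rangle$. For $k\le j$, combine (9), $A^{2^j}_t\le2A^T_t$ and (15) to get
$$\Lambda\le C|m|\,2^{(k-j)/2}\theta_k\sqrt\eta .$$
For $k>j$, use $\tilde A\le A$, (14) and (15) to get
$$\Lambda\le2\langle A^T_t(S_t)\rangle+2[\![A^{2^k}-A^T]\!]+[\![D^k]\!]\le C|m|\,\theta_k\sqrt\eta .$$
By (8), (18) and Cauchy–Schwarz, $\langle|\tilde D^k_t|(S_t)\rangle\le C\theta_k\sqrt{\eta\Lambda}$. In both cases, therefore,
$$\min(1,2^{j-k})\,\delta_k\le C\,2^{-|k-j|/4}\theta_k^{3/2}\eta^{3/4}=C\,2^{-|k-j|/8}\eta^{3/4}.$$
Summing over $k$ proves the second bound in (4). $\square$

### 7.2. Proof of Theorem 1

Extend $P_1,\dots,P_n$ periodically and apply Lemma 2 to each realization, with jointly measurable densities. Put $\gamma_j=\mathbb E\eta_j$. Since $\mathbb EH=\mathcal I$, we have $\sum_j\gamma_j\le C\mathcal I$. For quantities bounded by one in absolute value, $\operatorname{avg}_t$ and $\langle\cdot\rangle$ differ by at most $2T/n$.

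For $T<t\le n$, the quantile $q_t(u)$ is determined by the past. Orthogonality of martingale differences gives, for fixed $u$ and $S$,
$$\mathbb E\Big[\operatorname{avg}_t\mathbf 1\{q_t(u)\in S\}\big(\mathbf 1\{R_t\le q_t(u)\}-u-d_t(u)\big)\Big]^2\le\frac1{n-T}\le\frac1T. \tag{19}$$
Write $u=1-\alpha$ and $\xi=\xi_T$, and note that $\xi\ge T^{-1/4}$.

*Bound on $W_T$.* Apply (17) to $S$ and to $S\cap[R_t,\infty)$. Replacing $w_t(\alpha)$ by $q_t(u)$ then changes the integral defining $W_T$ by at most $4\operatorname{avg}_t\Delta_t$. By Lemma 1, this has expectation at most $8\xi$. Now (19) and (4) give
$$W_T\le8\xi+T^{-1/2}+2T/n+C\gamma_j .$$

*Bound on $G_T$.* Set $q_t(v)=-\infty$ for $v\le0$ and $q_t(v)=\infty$ for $v\ge1$. If $\Delta_t\le\xi$, then
$$q_t(u-\xi)\le w_t(\alpha)\le q_t(u+\xi).$$
By monotonicity, the realized error at every level is at most
$$2\xi+\operatorname{avg}_t\mathbf 1\{\Delta_t>\xi\}+\max_{v\in\xi\mathbb Z\cap(0,1)}\big|\operatorname{avg}_t\mathbf 1\{R_t\le q_t(v)\}-v\big|.$$
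The grid has at most $1/\xi$ points. By (19), (4) and Jensen's inequality, the last term has expectation at most $(\xi T)^{-1/2}+2T/n+C\gamma_j^{3/4}$. Since $(\xi T)^{-1/2}\le\xi$, Lemma 1 completes the proof of (5).

Finally, $\sum_j\xi_{2^j}\le C+\log_2(1+\mathcal I)$ and $\sum_j\max_{T\in\mathcal O_j}T/n\le2$. All terms of these two sums are at most one, so the same bounds hold for their $4/3$ powers. This proves (6). $\square$

### 7.3. Corollaries Under Other Assumptions

**Proof of Corollary 1.** In case (i), $P_t$ has a Lebesgue density bounded by $2L$. Comparing with the exponential law of mean $\bar R$ gives
$$\mathcal I\le\log(2L)+\log\bar R+1=\log(2eL\bar R).$$

In case (ii), condition on the whole sequence $(b_t)$, and let $P_t$ instead be the conditional law of $R_t$ given that sequence. Apply Lemma 2 with the exponential reference law. As above, $\mathbb EH\le\log(2eL\bar R)$.

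The covariance of two $[0,1]$-valued variables is bounded in absolute value by their strong mixing coefficient. So a sum of $\ell$ consecutive terms $\phi_t(\epsilon_t)\in[0,1]$ has variance at most $2M\ell$. The quantiles $q_t$ are now fixed, and (19) holds with $2M/T$ on the right. Chebyshev's inequality at the quantiles of $A_t^T$ whose levels are multiples of $\xi/2$ gives
$$\mathbb P(\Delta_t>\xi)\le\frac{16M}{T\xi^3}. \tag{20}$$
Section 7.2 therefore applies with $\xi_T=\min\{1,2(M/T)^{1/4}\}$, the case $\xi_T=1$ being trivial. These terms sum over octaves to at most $C+\log_2M$. $\square$

**Proof of Corollary 2.** For every $n$, we have $\mathcal I\le\mathcal I_\infty$. By stationarity, the expected miscoverage frequency equals $\mathbb P(Y_{T+1}\notin C^\alpha_{T,T+1})$. This probability is thus within $G_T$ of $\alpha$. Apply (6) and let $n\to\infty$. $\square$

**Proof of Corollary 3.** Put $v_{T+1}=0$ and $\pi_\ell=\ell(v_\ell-v_{\ell+1})$. The weighted window is $A^v=\sum_{\ell\le T}\pi_\ell A^\ell$, where $\sum_\ell\pi_\ell=1$ and $\sum_\ell\pi_\ell/\ell=v_1\le\Gamma/T$. We check each property of $A^T$ used in Lemma 2.

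Inequality (16) holds for $A^v$ by averaging over $\ell$. Identity (12) holds for every $\ell\le T$ with $c_k\le2^{k-1}/\ell$. Averaging it gives (14) for $A^v$, and hence (15) for $k\ge j$.

For $k<j$, apply (15) for the unweighted window $2^j$ to each binary digit of $\ell$. This gives $[\![A^{2^j}_{\cdot+\ell}-A^{2^j}]\!]\le C\sqrt\eta$ for all $\ell\le T$. By (13) and (14),
$$[\![A^v_{\cdot+2^k}-A^v]\!]\le\sum_\ell\pi_\ell\frac{2^k}{\ell}[\![A^{2^k}_{\cdot+\ell}-A^{2^k}]\!]\le C\Gamma\,2^{k-j}\theta_k\sqrt\eta .$$
Also $A^T\le\Gamma A^v$, which is what Step 6 needs.

Lemma 1 holds with $T/\Gamma$ in place of $T$, because $\sum_iv_i^2\le\Gamma/T$. A delay of fewer than $s$ steps increases $\Delta_t$ by at most $\Gamma s/T$, except at fewer than $s$ initial times. Section 7.2 now applies, and $\sum_j\min(1,s2^{-j})\le C+\log_2s$. $\square$

### 7.4. Proof of Theorem 2

**Part (a).** Let $J=\lceil\log_2(K\sqrt n)\rceil$. Divide the test period into $J+1$ consecutive segments whose lengths differ by at most one. On segment $k\in\{0,\dots,J\}$, set
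$$b_t=\big\lfloor K\,(t\bmod2^k)/2^k\big\rfloor .$$
This is a sawtooth of period $2^k$ that holds each value for $\ell_k=\max(1,2^k/K)$ steps. Clearly $\bar R\le K$. Comparing with the uniform law on $[0,K]$ gives $\mathcal I\le\log K$.

Fix $T\le\sqrt n$ and $\alpha\in[\frac14,\frac12]$. Let $r_k$ be the miscoverage probability averaged over one period of the $k$-th sawtooth, extended to all times. Segment boundaries and incomplete periods involve $O(n^{5/8}\log n)$ times. So the expected miscoverage frequency is $(J+1)^{-1}\sum_kr_k+O(n^{-1/4})$. Almost surely, a miss occurs exactly when $\hat F_t(R_t)\ge1-\alpha$. There are three ranges of $k$.

*Middle periods, $8T\le2^k\le KT/8$.* For at least $7/8$ of the times, the sawtooth does not reset between $t-T$ and $t$. Then at most $\ell_k-1\le T/8$ residuals in the window share the current value of $b_t$, and all others are below $R_t$. Hence $r_k\ge7/8\ge\alpha+3/8$. There are at least $\log_2K-6$ such $k$.

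*Long periods, $2^k>KT/8$.* Except for a fraction $T/\ell_k\le KT/2^k$ of the times, $R_{t-T},\dots,R_t$ are i.i.d. Exchangeability gives $r_k\ge\alpha-KT/2^k-1/T$.

*Short periods, $2^k<8T$.* Let $F$ be the mean distribution function over a period. It is continuous and within $2^k/T$ of the distribution function of $A^T_t$. By (20), $\Delta_t\le2T^{-1/4}$ except with probability $2T^{-1/4}$. For $t$ uniform over a period, $F(R_t)$ is uniform on $[0,1]$. Hence $r_k\ge\alpha-2^k/T-4T^{-1/4}$.

Apart from the terms $1/T$, the deficits in the last two ranges sum to at most an absolute constant. For $K_0$ large enough, the expected miscoverage frequency is therefore at least
$$\alpha+c\,\frac{\log K}{\log n}-\frac1T .$$

Let $Q_T$ be the expected absolute coverage error integrated over $\alpha\in(0,1)$. Then $Q_T\le\min\{W_T,G_T\}$, and we have shown $4Q_T\ge c\log K/\log n-1/T$. The miscoverage frequency is constant in $\alpha$ on each of $T$ intervals of length $1/T$, so also $4Q_T\ge1/T$. Adding the two bounds proves (a).

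**Part (b).** Put $u=1-\alpha$ and $\kappa=\sqrt\varepsilon$. Define a continuous function $\psi$ on $[0,1]$ by
$$\psi(x)=\varepsilon-\kappa(x-u)\quad\text{for }|x-u|\le2\varepsilon,\qquad\psi(0)=\psi(1)=0,$$
with linear interpolation elsewhere. For small $\varepsilon$, we have $|\psi'|\le\frac12$ and $\int\psi'^2\le C_\alpha\varepsilon^2$. The maps $\Phi_\pm(x)=x\pm\psi(x)$ are strictly increasing distribution functions on $[0,1]$, and their mean is the identity. Each has KL divergence at most $C_\alpha\varepsilon^2$ from the uniform law.

Let $J=\lfloor\varepsilon^{-2}\rfloor$, let $N$ be a large even integer, and set $n=2N^{J+1}$. Define $\sigma_k(t)=(-1)^{\lfloor(t-1)/N^k\rfloor}$. Let the $R_t$ be independent with distribution functions
$$\Phi_{\sigma_1(t)}\circ\Phi_{\sigma_2(t)}\circ\dots\circ\Phi_{\sigma_J(t)} .$$

*Information.* For uniform $t$, the signs are independent and fair, so $\mu$ is uniform. We can generate $R_t=Z_J$ from a uniform variable $Z_0$ by setting $Z_k=\Phi_{\sigma_k}^{-1}(Z_{k-1})$. By induction, $Z_{k-1}$ is uniform and independent of $\sigma_k$. Given $\sigma_k$, the variable $Z_k$ therefore has distribution function $\Phi_{\sigma_k}$. The chain rule for derivatives gives
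$$\mathcal I=\sum_{k=1}^J\mathbb E\log\Phi'_{\sigma_k}(Z_k)\le JC_\alpha\varepsilon^2\le C_\alpha .$$

*Coverage.* Fix $k\le J$, take $T=N^k$, and let $N\to\infty$. For all but a fraction $O(1/N)$ of the times, the signs $\sigma_{k+1},\dots,\sigma_J$ are constant on $[t-T,t]$. At such times, apply the increasing map $\Phi_{\sigma_{k+1}}\circ\dots\circ\Phi_{\sigma_J}$ to these residuals. This does not change coverage, and the transformed distribution functions are $\Phi_{\sigma_1}\circ\dots\circ\Phi_{\sigma_k}$. Over each aligned block of length $2N^{k-1}$, they average to $\Phi_{\sigma_k}$.

Let $z_t$ be the mean of $\sigma_k$ over the window. The window's mean distribution function is $x+z_t\psi(x)+O(1/N)$. The residuals are independent, and $x+z_t\psi(x)$ has slope at least $\frac12$. So the empirical quantile differs from $u+y(z_t)$ by a term tending to zero in probability, uniformly in $t$. Here
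$$y(z)=-\frac{z\varepsilon}{1-\kappa z}$$
solves $y+z\psi(u+y)=0$.

Within an aligned block, $z_t$ varies by $O(1/N)$, and all densities are bounded by $2^J$. The mean coverage on the block is therefore $\Phi_{\sigma_k}(u+y(z_t))+o(1)$. For uniform $t$, the pair $(\sigma_k(t),z_t)$ converges in law to a fair sign and an independent variable $z$ uniform on $[-1,1]$. The expected coverage frequency thus converges to
$$u+\mathbb Ey(z)=u-\varepsilon\kappa\,\mathbb E\frac{z^2}{1-\kappa^2z^2}\le1-\alpha-\frac{\varepsilon^{3/2}}3 .$$
For $N$ large enough, each of the windows $N,N^2,\dots,N^J$ has expected miscoverage frequency at least $\alpha+\varepsilon^{3/2}/4$. These windows lie in distinct octaves. $\square$
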